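# The Computational Power of Interactive Recurrent Neural Networks in Silent Environments

Claude

*Autonomous unpublished manuscript*

**Real-weighted interactive recurrent neural networks realize exactly the continuous translations of bit streams, provided that the environment supplies a bit at every time step. If the environment may pause or stop, a network realizes a relation rather than a function. Cabessa and Siegelmann asked for a characterization of these relations, and we give one. A relation is realized by a real-weighted network if and only if it has a single answer to the empty input, is a continuous image of the Cantor space in a topology adapted to silence, and satisfies a local strategic condition called viability. Rational weights correspond to effective versions of these conditions. For noncrossing relations, which include all those that answer infinite inputs only by infinite outputs, the topological condition reduces to three classical ones: the relation is analytic, it is compact, and its open subsets are σ-compact. We also prove that asynchronous cascades of two networks are strictly more powerful than single networks, and as powerful as longer cascades. Finally, if ZFC is consistent, there are effectively analytic relations whose realizability by a network is independent of ZFC.**

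## 1 Introduction

Recurrent neural networks with saturated-linear activation are equivalent to Turing machines when their weights are rational, and exceed them when their weights are real (Siegelmann & Sontag, 1994, 1995). These results concern a single finite input. A nervous system, however, exchanges signals with its surroundings throughout its life, and such exchanges are the subject of interactive computation (Wegner, 1997; van Leeuwen & Wiedermann, 2001, 2006). Cabessa and Siegelmann (2012) brought neural networks into this framework. They proved that rational and real networks realize the recursive continuous and the continuous translations of infinite streams, respectively.

Their theorems assume an environment that sends a bit at every step. In their conclusion, they consider one that may also be silent. The same bits can then arrive with different timings and receive different answers, so a device realizes a relation between finite or infinite words. They conjecture that the equivalences between networks and interactive Turing machines persist, and they leave open the mathematical characterization of the resulting power. This letter answers both questions for the realized relations, with multitape machines.

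The difficulty is that silence plays two opposite roles. It carries information, since the length of a pause can encode any integer. It also imposes obligations: a device never knows whether a pause will end, so while it waits, it must produce a correct answer to the input received so far. A characterization has to say exactly how much choice survives these obligations.

We introduce a topology on input-output pairs that measures this choice. Apart from a condition on the empty input, realizability splits into a purely topological property of the relation and a local strategic property (theorems 2 and 3). For noncrossing relations, we determine the topological property intrinsically (theorem 4). This is a non-Hausdorff counterpart of the Alexandroff–Hausdorff theorem on images of the Cantor space. The compactness requirements disappear if the environment never stops, or if two networks are placed in cascade (theorems 5 and 6). Theorem 7 shows that the noncrossing hypothesis cannot be dropped from theorem 4, and that neither of the two general properties admits a set-theoretically absolute criterion.

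Several ingredients have precedents. Continuous stream functions go back to Kahn (1974), and the nondeterminism obtained by forgetting time was studied by Broy (1993). Stark (1990) characterized the relations of monotone automata, which cannot test for the absence of input. Brattka and Hertling (1994) studied continuous relations in computable analysis. Images of the Cantor space are the finitely generable sets of Plotkin (1976) and Smyth (1978), who consider them up to an equivalence, whereas we need them exactly. Viability is a form of receptiveness (Dill, 1989; see also Abadi, Lamport, & Wolper, 1989). The link between unbounded choice and analytic sets is classical (Chandra, 1978), and Cabessa and Duparc (2016) obtained analytic ω-languages from nondeterministic networks. Finkel (2013) proved set-theoretic independence results for games defined by automata.

Section 2 fixes notation and section 3 describes the model. Section 4 states the results, which are proved in sections 5 to 8. Section 9 concludes.

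## 2 Preliminaries

Let $D=\{0,1\}^{\le\omega}$ be the set of finite and infinite binary words, and let $\lambda$ be the empty word. We write $|s|$ for the length of $s$, $u\subseteq s$ if $u$ is a prefix of $s$, and $s{\restriction}n$ for the prefix of length $\min(n,|s|)$.

For a finite alphabet $\Gamma$, a function $f:\Gamma^*\to\{0,1\}^*$ is *monotone* if it preserves the prefix order. For $x\in\Gamma^\omega$, we then let $f_\omega(x)\in D$ be the shortest word extending all the $f(x{\restriction}n)$. An *ω-translation* $\psi:\{0,1\}^\omega\to D$ is *continuous* if $\psi=f_\omega$ for a monotone $f$, and *recursive continuous* if $f$ can also be chosen recursive.

A *relation* is a subset of $D\times D$. The pair $(s,y)$ has *input* $s$ and *output* $y$. It is *terminal* if $s$ is finite, and it is a *position* if both words are finite. A position $(u,v)$ defines the *cylinder*
$$[u,v]=\{(s,y):u\subseteq s,\ v\subseteq y\}.$$
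Two pairs are *compatible* if their inputs are comparable in the prefix order and so are their outputs.

The space $D\times D$ is compact for the metric
$$d\big((s,y),(s',y')\big)=\inf\{2^{-n}:s{\restriction}n=s'{\restriction}n,\ y{\restriction}n=y'{\restriction}n\},$$
whose open balls are finite Boolean combinations of cylinders. The terms *analytic* and *effectively analytic* ($\Sigma^1_1$) always refer to this metric. We use their standard closure properties and tree representations, and the fact that a nonempty analytic set is a continuous image of $\mathbb N^\omega$. We also use two theorems of topology. A compact Hausdorff space with a countable base is metrizable, and every nonempty compact metrizable space is a continuous image of the Cantor space $\{0,1\}^\omega$ (see Kechris, 1995; Moschovakis, 2009).

Compactness does not include the Hausdorff property. A set is *σ-compact* if it is a countable union of compact sets.

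## 3 Interactive Computation with Silence

**3.1 The Paradigm.** At each step, the environment sends $0$, $1$, or the silence symbol $\diamond$, and the device emits a bit or stays silent. Let $X=\{0,1,\diamond\}^\omega$, and let $\rho$ delete all occurrences of $\diamond$ from a word. A finite word over $\{0,1,\diamond\}$ is a *history*. A device *realizes* the relation consisting of all pairs $(\rho(x),y)$, where $x\in X$ and $y$ is the sequence of bits that it emits on $x$.

A *strategy* is a monotone function $f:\{0,1,\diamond\}^*\to\{0,1\}^*$. Its relation is
$$R_f=\{(\rho(x),f_\omega(x)):x\in X\}.$$

**3.2 Networks and Machines.** An *interactive recurrent neural network* (IRNN) has finitely many neurons $\xi_i$, initially zero, updated by
$$\xi_i(t+1)=\sigma\Big(\sum_j a_{ij}\xi_j(t)+b_i\,\iota_d(t)+b'_i\,\iota_v(t)+c_i\Big),$$
where $\sigma(r)=\min(1,\max(0,r))$. The data and validation lines $(\iota_d,\iota_v)$ carry $0$, $1$, and $\diamond$ as $(0,1)$, $(1,1)$, and $(0,0)$. Two designated neurons, which take only binary values, serve as data and validation lines for the output. We write IRNN[$\mathbb Q$] or IRNN[$\mathbb R$] according to whether the weights are rational or real.

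An *interactive Turing machine* (ITM) reads one symbol and emits at most one bit at each step. We allow several work tapes, so that it can record its input while computing. A machine *with advice* (ITM/A) may also query a fixed function $\mathbb N\to\{0,1\}^*$ at arguments not exceeding the current time (van Leeuwen & Wiedermann, 2001).

The following lemma adapts the constructions of Cabessa and Siegelmann (2012).

**Lemma 1.** *IRNN[$\mathbb R$]s and ITM/As each realize exactly the relations $R_f$ of strategies. IRNN[$\mathbb Q$]s and ITMs each realize exactly those of recursive strategies.*

**Proof.** Given a device, let $f(h)$ be the word emitted while reading the history $h$. This is a strategy, and it is recursive for an IRNN[$\mathbb Q$] or an ITM.

Conversely, given $f$, let the device repeat the following cycle. It copies the history $h$ received so far, computes $f(h)$, and emits the bits of $f(h)$ not yet emitted. Its output on $x$ is then $f_\omega(x)$.

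A machine can record incoming symbols alternately on two tapes, appending the contents of one to the stored history while the other records. A network can keep the history in one neuron,
$$\xi(t+1)=\sigma\big((\xi(t)+1+2\iota_d(t)+2\iota_v(t))/8\big).$$
This is a stack with odd digits in base 8, and a gated connection copies it in one step. The rest of the cycle is a stack machine computation, which a rational network can simulate (Siegelmann & Sontag, 1995). If $f$ is not recursive, its table is supplied by the advice, or by the digits of one real weight (Cabessa & Siegelmann, 2012, section 7). ∎

## 4 The Computational Power of Networks in Silent Environments

**4.1 The Active Case.** For comparison, we recall the result for environments that never send $\diamond$.

**Theorem 1** (Cabessa & Siegelmann, 2012). *In an always active environment, IRNN[$\mathbb R$]s realize exactly the continuous ω-translations, and IRNN[$\mathbb Q$]s exactly the recursive continuous ones.*

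**4.2 The Silent Case.** Three notions take the place of continuity. First, a relation is *rooted* if it contains exactly one pair with input $\lambda$.

Second, for $z=(s,y)$ and $n\ge0$, let
$$U_n(z)=\begin{cases}[s{\restriction}n,\ y{\restriction}n]&\text{if $s$ is infinite,}\\ \{z\}\cup[s0,\ y{\restriction}n]\cup[s1,\ y{\restriction}n]&\text{if $s$ is finite.}\end{cases}$$
A set is open in the *silence topology* if it contains some $U_n(z)$ for each of its points $z$. All cylinders and all the sets $U_n(z)$ are open. The second clause expresses determinism: after a long silence, the outcome can change only if another bit arrives. **Unless the metric $d$ is mentioned, topological terms for relations refer to the silence topology.** A *generator* of $R$ is a continuous surjection $G:\{0,1\}^\omega\to R$, and $R$ is *dyadic* if it has one. A generator need not respect causality in any way.

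Third, a strategy $g$ *wins from* a position $(u,v)$ if $(us,vy)\in R$ for all $(s,y)\in R_g$. A *fallback system* for $R$ is a countable set $W$ of triples $(u,v,g)$, with $g$ winning from $(u,v)$, such that

> for every $(s,y)\in R$ and every finite $v\subseteq y$, some $(u,v,g)\in W$ has $u\subseteq s$.

The relation is *viable* if it has a fallback system. Thus every finite part of a permitted answer can eventually be emitted without risk. A winning strategy only has to stay inside $R$, and it may produce very little of $R$.

**Theorem 2.** *For every relation $R$, the following conditions are equivalent:*

*A. $R$ is realized by some IRNN[$\mathbb R$].*

*B. $R$ is realized by some ITM/A.*

*C. $R$ is rooted, dyadic, and viable.*

**Proof.** Combine lemma 1 with propositions 1 and 2 of section 5. ∎

For the effective version, let $G$ be a generator. Call a clopen set $Z\subseteq\{0,1\}^\omega$ *$u$-tidy* if $G[Z]\subseteq[u,\lambda]$ and $G[Z]$ contains at most one pair with input $u$. The set $G^{-1}[u,\lambda]$ is always a union of $u$-tidy sets. Indeed, each of its points is mapped either into a cylinder $[ub,\lambda]$ with $b\in\{0,1\}$, or to a pair $z$ with input $u$, and we apply continuity to $[ub,\lambda]$ or to $U_0(z)$.

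We call $R$ *recursively dyadic* if it has a generator for which such unions can be listed recursively, uniformly in $u$, and for which the true inclusions $G[Z]\subseteq[u,v]$, with $Z$ clopen, are recursively enumerable. We call $R$ *recursively viable* if it has a recursively enumerable fallback system of recursive strategies, given by their programs.

**Theorem 3.** *For every relation $R$, the following conditions are equivalent:*

*A. $R$ is realized by some IRNN[$\mathbb Q$].*

*B. $R$ is realized by some ITM.*

*C. $R$ is rooted, recursively dyadic, and recursively viable.*

**Proof.** Use the effective parts of the same three results. ∎

We now eliminate the generator. A *crossing* in $R$ consists of pairs $(u,y),(s,v)\in R$ such that $u,v$ are finite, $s,y$ are infinite, $u\subseteq s$, and $v\subseteq y$. A relation is *noncrossing* if it has no crossing. This holds if infinite inputs always receive infinite outputs, as under the finite delay requirement of van Leeuwen and Wiedermann (2006). It also holds if finite inputs always receive finite outputs.

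**Theorem 4.** *A noncrossing relation $R$ is realized by some IRNN[$\mathbb R$] if and only if it is rooted and viable and has the following three properties:*

*1. $R$ is analytic.*

*2. $R$ is compact.*

*3. Every relatively open subset of $R$ is σ-compact.*

**Proof.** Combine theorem 2 with proposition 3 of section 6. ∎

As an example, consider
$$E=\{(\lambda,0^\omega)\}\cup\{(s,1^n0^\omega):s\ne\lambda,\ n\ge0\}.$$
This relation is rooted and effectively analytic. It is recursively viable, since emitting zeros forever wins from every $(\lambda,0^j)$ and every $(b,1^n0^j)$ with $b\in\{0,1\}$. Now cover $E$ by $[\lambda,0]$, the cylinders $[u,\lambda]$ with $|u|=2$, and the sets $U_0(z)$ for the pairs $z\in E$ with input of length 1. There is no finite subcover, so no network realizes $E$. Intuitively, a device cannot wait long enough to choose an arbitrary $n$, because it must start emitting zeros in case no input comes.

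**4.3 Live Environments and Cascades.** The *live part* of a relation is the set of its pairs with infinite input. It describes the behavior in environments that may pause but never stop. A sequence $(\psi_i)$ of ω-translations is *dense in* $A$ if all their graphs lie in $A$ and, whenever $(s,y)\in A$ and $v\subseteq y$ is finite, some $\psi_i(s)$ extends $v$.

**Theorem 5.** *A set $A\subseteq\{0,1\}^\omega\times D$ is the live part of the relation of an IRNN[$\mathbb R$] if and only if it is analytic and is a nonempty union of graphs of continuous ω-translations. It is the live part of the relation of an IRNN[$\mathbb Q$] if and only if it is effectively analytic and some uniformly recursive continuous sequence of ω-translations is dense in it.*

When $A$ is the graph of a function, these are the conditions of theorem 1.

In a *cascade*, each network receives the output of the preceding one with arbitrary timing. The relation of a cascade is defined as the composition of the relations of its networks.

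**Theorem 6.** *For every relation $R$, the following conditions are equivalent:*

*A. $R$ is realized by a finite cascade of IRNN[$\mathbb R$]s.*

*B. $R$ is realized by a cascade of two IRNN[$\mathbb R$]s.*

*C. $R$ is analytic and viable and contains a pair with input $\lambda$.*

*The same holds for IRNN[$\mathbb Q$]s, with "effectively analytic" and "recursively viable" in C.*

In particular, two rational networks realize $E$, although no single real network does. Theorems 5 and 6 are proved in section 7.

**4.4 Sharpness.** The last theorem, proved in section 8, limits any further simplification of theorem 2.

**Theorem 7.**

*1. Some rooted and viable relation has the three properties of theorem 4 and is realized by no IRNN[$\mathbb R$].*

*2. There are rooted, effectively analytic relations $B$ and $C$ for which ZFC proves the following. The relation $B$ is dyadic and $C$ is viable. If $V=L$, neither is realized by an IRNN[$\mathbb R$]. If Martin's axiom holds and the continuum hypothesis fails, both are.*

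Suppose that ZFC is consistent. Then the realizability of each of these two relations is independent of ZFC. Moreover, Martin's axiom together with the failure of the continuum hypothesis can be forced over $L$, and forcing preserves the truth value of $\Sigma^1_2$ statements by Shoenfield's theorem (see Jech, 2003). Hence no $\Sigma^1_2$ or $\Pi^1_2$ condition on the code of an effectively analytic relation is provably equivalent to realizability, to dyadicity, or to viability.

## 5 Generators and Strategies

This section proves theorems 2 and 3.

**Proposition 1.** *For every strategy $f$, the relation $R_f$ is rooted, dyadic, and viable. If $f$ is recursive, then $R_f$ is recursively dyadic and recursively viable.*

**Proof.** The only stream without bits is $\diamond^\omega$, so $R_f$ is rooted.

We show that $F(x)=(\rho(x),f_\omega(x))$ is continuous on $X$. Fix $x$ and $n$. Choose a prefix $h$ of $x$ with $f(h)\supseteq f_\omega(x){\restriction}n$ that contains at least $n$ bits if $\rho(x)$ is infinite, and all the bits of $x$ otherwise. In the first case, every stream extending $h$ is mapped into $U_n(F(x))$. In the second, such a stream either equals $x$ or contains a further bit, and the same conclusion follows. Since $X$ is recursively homeomorphic to the Cantor space, $F$ yields a generator.

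For each history $h$ and each factorization $f(h)=vv'$, define $g$ by $v\,g(h')=f(hh')$. This strategy wins from $(\rho(h),v)$, and these triples form a fallback system.

If $f$ is recursive, this system is recursively enumerable. The sets $hX$ with $\rho(h)=u$ are $u$-tidy and have union $F^{-1}[u,\lambda]$. Finally, by compactness, $F[Z]\subseteq[u,v]$ holds exactly when $Z$ is covered by finitely many sets $hX$ with $\rho(h)\supseteq u$ and $f(h)\supseteq v$. This condition is recursively enumerable. ∎

For the converse, the strategy reads the timing of its input as the description of a point in the domain of a generator.

**Proposition 2.** *If $R$ is rooted, dyadic, and viable, then $R=R_f$ for some strategy $f$. If $R$ is moreover recursively dyadic and recursively viable, then $f$ can be chosen recursive.*

**Proof.** Fix a generator $G$, an enumeration of a fallback system $W$, and an enumeration of the true inclusions $G[Y]\subseteq[\lambda,v]$ with $Y$ clopen. For each $u$, fix an infinite list of $u$-tidy sets, possibly empty, with union $G^{-1}[u,\lambda]$. By splitting these sets, we may assume that they have diameter at most $2^{-|u|}$. Let $C(u,0),C(u,1),\dots$ interleave the lists for $u0$ and $u1$, with the list for $u0$ at the even indices.

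The strategy maintains the input $u$ received so far, the output $v$ emitted so far, and a nonempty $u$-tidy set $Z$ with $G[Z]\subseteq[u,v]$. Initially $Z$ is the whole Cantor space, which is $\lambda$-tidy because $R$ is rooted.

A word $v'$ is *certified* at time $t$ if the first $t$ items of the two enumerations contain

- an inclusion $G[Y]\subseteq[\lambda,v']$ with $Y\supseteq Z$, and
- a triple $(u',v',g')\in W$ with $u'\subseteq u$.

Certified words are comparable with each other and with $v$, since $Z$ is nonempty. If $u=u'u''$, then $h\mapsto g'(u''h)$ wins from $(u,v')$. Also, $W$ contains a triple $(\lambda,\lambda,g_0)$, because $R$ has a pair with empty input. A strategy winning from the current position is therefore always available in procedure 1.

```
Procedure 1
  u ← λ, v ← λ, Z ← {0,1}^ω, i ← 0
  for t = 1, 2, ... do
    read the next symbol a
    if a = ⋄ then Z' ← Z \ C(u,i)
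    else if a = i mod 2 then Z' ← Z ∩ C(u,i)
    else Z' ← ∅
    if Z' = ∅ then
      fall back: pass a and all later symbols to a strategy
      winning from (u,v), and emit what it emits
    end if
    Z ← Z'
    if a = ⋄ then i ← i+1 else u ← ua, i ← 0
    if some certified word is longer than v then
      extend v to the longest one and emit the new bits
    end if
  end for
```

The procedure preserves the stated invariants and defines a strategy $f$, which is recursive under the effective hypotheses. If it falls back, the outcome lies in $R$.

Suppose that it never falls back, and let $s$ be the input received. The successive sets $Z_t$ are nonempty, compact, and decreasing, so their intersection $Z_\infty$ is nonempty. We claim that $G$ is constant on $Z_\infty$, with input $s$. If $s$ is infinite, then $Z_\infty$ is a single point, and the input of its image extends every finite prefix of $s$. If $s$ is finite, then $Z_\infty$ avoids every $C(s,i)$. All pairs of $G[Z_\infty]$ then have input exactly $s$, and tidiness proves the claim.

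Let $(s,y)\in R$ be this constant value. The output is a prefix of $y$ by the invariant. Conversely, let $v'\subseteq y$ be finite. The open set $G^{-1}[\lambda,v']$ contains $Z_\infty$, and hence some $Z_t$. Some triple $(u',v',g')\in W$ has $u'\subseteq s$. So $v'$ is eventually certified, and the output is $y$. This proves $R_f\subseteq R$.

Finally, let $p$ be any point of the Cantor space. Consider the environment that, having sent the bits $u$, stays silent until the first $i$ with $p\in C(u,i)$ and then sends $i\bmod2$. If there is no such $i$, it stays silent forever. Against this environment $p$ remains in $Z$, so the procedure never falls back and the outcome is $G(p)$. Hence $R\subseteq R_f$. ∎

## 6 Noncrossing Relations

This section proves the topological result behind theorem 4.

**Proposition 3.** *Every dyadic relation is analytic and compact, and its relatively open subsets are σ-compact. Conversely, every nonempty noncrossing relation with these three properties is dyadic.*

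The first assertion is immediate. A generator is Borel for the metric $d$, since preimages of cylinders are open, so its range is analytic. The Cantor space is compact and its open subsets are σ-compact, and continuous surjections preserve both properties.

For the converse, fix a nonempty noncrossing $R$ with the three properties. We shall find countably many compact metrizable subsets of $R$, reach every point of $R$ by a chain through these subsets, and assemble the chains into one compact metrizable space.

Write $w\preceq z$ if every neighborhood of $w$ contains $z$. Explicitly, distinct pairs satisfy $(s,y)\prec(s',y')$ exactly when
$$s\subseteq s',\qquad y\subseteq y',\qquad\text{and $s$ is infinite or }s\ne s'.$$
This is a partial order. It is well founded, because a strict descent lowers one of the two lengths and raises neither. Open sets are closed upward, and the closure of a point consists of the points below it.

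**Lemma 2.** *Let $w=(s,y)$ and $w'=(s',y')$ be compatible pairs of $R$, neither of which is a position. Then $w\prec w'$ if and only if $|s|<|s'|$ or $|y|<|y'|$. In particular, $w$ and $w'$ are comparable for $\preceq$.*

**Proof.** The condition is clearly necessary. If $|s|<|s'|$, then $s$ is finite, so $y$ is infinite. Were $y'$ finite, $s'$ would be infinite and the pairs would form a crossing. So $y'=y$ and $w\prec w'$. If $|y|<|y'|$, the symmetric argument shows that $s'=s$ is infinite, and again $w\prec w'$. The last assertion holds because distinct compatible pairs differ in one of their lengths. ∎

A compact subset of $[u,\lambda]$ contains only finitely many pairs $z$ with input $u$, as one sees by covering it with their neighborhoods $U_0(z)$ and with $[u0,\lambda]$ and $[u1,\lambda]$. Since $R\cap[u,\lambda]$ is σ-compact, $R$ has countably many terminal pairs. Thus the sets $R\cap U_n(z)$, for $z\in R$, form a countable base. Fix a countable family $\mathcal K$ of compact subsets of $R$, containing $R$ itself, such that each of these basic sets is a union of members of $\mathcal K$.

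For $K\in\mathcal K$, let $\min K$ be the set of $\preceq$-minimal points of $K$. Every point of $K$ lies above one of them. Put
$$\mathcal M=\{\min K:K\in\mathcal K\},\qquad S=\bigcup\mathcal M.$$

**Lemma 3.** *Every $M\in\mathcal M$ is compact and metrizable, and every position in $M$ is isolated in $M$.*

**Proof.** Let $M=\min K$. An open cover of $M$ also covers $K$, so $M$ is compact. If $w$ is a position, then $\{z:z\succeq w\}$ is open. For $w\in M$, this set meets $M$ only in $w$.

Let $w,z$ be distinct points of $M$. If one of them, say $w$, is a position, then $\{w\}$ is open in $M$, and some neighborhood of $z$ omits $w$ because $z\not\preceq w$. If neither is a position, they are incompatible by lemma 2, and so lie in disjoint cylinders. Thus $M$ is Hausdorff. It has a countable base, so it is metrizable. ∎

**Lemma 4.** *If $M,M'\in\mathcal M$ and $V$ is $d$-open, then*
$$\{(w,w')\in M\times M':w\prec w',\ w'\in V\}$$
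*is a countable union of closed subsets of $M\times M'$.*

**Proof.** In the metrizable space $M\times M'$, the $F_\sigma$ sets include the open and the closed sets, and they are stable under finite intersections and countable unions. The condition $w'\in V$ is $F_\sigma$, because $V$ is a countable union of Boolean combinations of cylinders.

There are countably many positions $w=(u,v)$, and for each of them $w\prec w'$ is the open condition $w'\in[u0,v]\cup[u1,v]$.

If $w$ is not a position and $w\prec w'$, then $w'$ is not a position either. Being compatible is a closed condition, and so is not being a position, by lemma 3. By lemma 2, it remains to see that $|s|<|s'|$ and $|y|<|y'|$ are $F_\sigma$ conditions. The first says that for some $k\in\mathbb N$, the closed condition $|s|\le k$ and the open condition $|s'|>k$ both hold. The second is treated in the same way. ∎

**Lemma 5.** *For every $z\in R$, there is a chain $w_0\prec w_1\prec\cdots$ in $S$ that either ends at $z$ or is infinite, such that $w_0\in\min R$ and $d(w_k,z)<2^{-k}$ for $k\ge1$.*

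**Proof.** If $z\in\min R$, take the chain consisting of $z$ alone. If $z\in S\setminus\min R$, take $w_0\prec z$ with $w_0\in\min R$.

Let $z=(s,y)\notin S$. For each $n$, choose $K\in\mathcal K$ with $z\in K\subseteq U_n(z)$, and choose $z_n=(s_n,y_n)\in\min K$ below $z$. Then $z_n\ne z$. If $s$ were finite, $z_n\in U_n(z)\setminus\{z\}$ would have a longer input than $z$, contradicting $z_n\preceq z$. So $s$ is infinite, and
$$s{\restriction}n\subseteq s_n\subseteq s,\qquad y{\restriction}n\subseteq y_n\subseteq y.$$
In particular, $0<d(z_n,z)\le2^{-n}$. Choose a subsequence $(z_{n_k})$ of distinct points, with $n_k>k$, along which $|y_n|$ is nondecreasing and $|s_n|$ is either always infinite or strictly increasing. This subsequence is a $\prec$-chain. Put $w_k=z_{n_k}$ for $k\ge1$, and let $w_0\in\min R$ lie below $z_{n_0}$. ∎

An arbitrary chain in $S$ may converge to a point outside $R$. We use analyticity to exclude such chains.

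**Proof of the converse in proposition 3.** Let $\gamma:\mathbb N^\omega\to R$ be a $d$-continuous surjection. For $\pi\in\mathbb N^k$, let $V_\pi$ be the $d$-open set of points at distance less than $2^{-k}$ from $\gamma[\pi\mathbb N^\omega]$. For all $M,M'\in\mathcal M$, fix a decomposition as in lemma 4 with $V=V_\pi$, and call its closed sets the *$\pi$-links from $M$ to $M'$*.

A *node* of depth $k$ is a tuple
$$\nu=(\pi;\ M_0,\dots,M_k;\ L_1,\dots,L_k),$$
where $\pi\in\mathbb N^k$, $M_0=\min R$, each $M_j\in\mathcal M$, and $L_j$ is a $(\pi{\restriction}j)$-link from $M_{j-1}$ to $M_j$. Under truncation, the nodes form a countable rooted tree. Write $M_\nu=M_k$ and $L_\nu=L_k$. Add an isolated point $*$ to each $M_\nu$, and let $\Omega$ be the set of all
$$\zeta\in\prod_\nu\big(M_\nu\cup\{*\}\big)$$
that satisfy the following conditions:

1. The entry at the root is not $*$.
2. If $\nu$ has parent $\mu$, then $\zeta_\nu=*$ or $(\zeta_\mu,\zeta_\nu)\in L_\nu$.
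3. Of any two distinct nodes with the same parent, at least one has entry $*$.

These conditions are closed, so $\Omega$ is a nonempty compact metrizable space.

The entries of $\zeta$ other than $*$ lie along one finite or infinite branch and form a chain $w_0\prec w_1\prec\cdots$. If the branch is finite, let $\Phi(\zeta)$ be the last point of the chain. If it is infinite, it determines some $\beta\in\mathbb N^\omega$, and we let $\Phi(\zeta)=\gamma(\beta)$. In both cases $\Phi(\zeta)\in R$. We claim that

> (†) every $w_k$ satisfies $w_k\preceq\Phi(\zeta)$, and every neighborhood of $\Phi(\zeta)$ contains some $w_k$.

This is clear for a finite branch. For an infinite one, we have $w_k\in V_{\beta\restriction k}$ for $k\ge1$, so $w_k\to\gamma(\beta)$ in the metric $d$. Hence the input and output of $\gamma(\beta)$ are the unions of the inputs and outputs of the $w_k$. Its input is infinite, since a strict chain cannot repeat a finite input. Both parts of (†) follow.

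Now let $U$ be open with $\Phi(\zeta)\in U$. By (†), some entry $\zeta_\nu$ lies in $U$. The set of all $\zeta'\in\Omega$ with $\zeta'_\nu\in U\cap M_\nu$ is a neighborhood of $\zeta$. Each such $\zeta'$ has $\Phi(\zeta')\succeq\zeta'_\nu$, and so $\Phi(\zeta')\in U$. Thus $\Phi$ is continuous.

Finally, let $z=\gamma(\beta)$, and take the chain of lemma 5. Choose $M_k\in\mathcal M$ containing $w_k$, with $M_0=\min R$. For $k\ge1$ we have $w_k\in V_{\beta\restriction k}$, so $(w_{k-1},w_k)$ lies in a $(\beta{\restriction}k)$-link from $M_{k-1}$ to $M_k$. This gives a point $\zeta\in\Omega$ with $\Phi(\zeta)=z$. So $\Phi$ is onto, and composing it with a continuous map from the Cantor space onto $\Omega$ yields a generator of $R$. ∎

## 7 Live Environments and Cascades

**Proof of theorem 5.** By lemma 1, we may work with strategies. The live part of $R_f$ is analytic, and effectively so if $f$ is recursive. Fixing the length of the pause before each bit turns $f$ into a continuous ω-translation, and the live part is the union of the graphs so obtained. The pause sequences that are eventually zero give a dense sequence, which is uniformly recursive continuous if $f$ is recursive.

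Conversely, let $A$ be a nonempty union of graphs of continuous ω-translations. For each position $(u,v)$, choose, if possible, one of these translations whose value extends $v$ on every stream extending $u$. By continuity, the chosen translations are dense in $A$. In both cases of the theorem, we thus have monotone functions $f_i$ whose limits are dense in $A$.

Since $A$ is analytic, there is a tree $\mathcal T$ on $\{0,1\}\times\{0,1,\diamond\}\times\mathbb N$ such that
$$A=\{(s,\rho(\hat y)):(s,\hat y,\beta)\text{ is an infinite branch of }\mathcal T\text{ for some }\beta\}.$$
In the effective case, $\mathcal T$ is recursive and the $f_i$ are uniformly recursive.

The strategy acts only when it receives a bit. Through a recursive bijection $\mathbb N\to\{0,1,\diamond\}\times\mathbb N$, it reads the length of the pause before $s(k)$ as the pair $(\hat y(k),\beta(k))$. It maintains an index $i$, initially $0$, such that its output is a prefix of the value of $f_i$ on the input received so far. After $k$ bits, it tests whether $(s{\restriction}k,\hat y{\restriction}k,\beta{\restriction}k)\in\mathcal T$.

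- If the test fails, it follows $f_i$ from then on.
- Otherwise, it extends its output to the longest word that is a prefix of $\rho(\hat y{\restriction}k)$ and of some $f_j(s{\restriction}k)$ with $j\le k$, and it sets $i$ to such a $j$.

Let $s$ be infinite. If some test fails, the outcome $(s,(f_i)_\omega(s))$ lies in $A$. If none fails, then $(s,\rho(\hat y))\in A$, and by density the output is all of $\rho(\hat y)$. Every infinite branch of $\mathcal T$ arises from some timing, so the live part is exactly $A$. ∎

**Proof of theorem 6.** Clearly B implies A.

To see that A implies C, note that single networks satisfy C by proposition 1. Let $R_1$ and $R_2$ satisfy C. Each has a strategy winning from $(\lambda,\lambda)$, so each answers every input, and so does their composition. The composition is also analytic.

For viability, let $(s,m)\in R_1$ and $(m,y)\in R_2$, and let $v\subseteq y$ be finite. The fallback systems provide a triple $(m_0,v,g_2)$ with $m_0\subseteq m$, and then a triple $(u,m_0,g_1)$ with $u\subseteq s$. Consider the strategy that runs $g_1$ and, at each step, passes its new output bits to $g_2$, followed by one $\diamond$. It wins from $(u,v)$ for the composition. This construction is effective in the two triples, so C is preserved by composition in both versions.

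Now assume C, and let $W$ be a fallback system, with $(\lambda,\lambda,g_0)\in W$. The first network encodes each symbol $0$, $1$, or $\diamond$ that it reads as $00$, $11$, or $01$. Its output is therefore always infinite. Decode every $m\in\{0,1\}^\omega$ into a stream $x_m\in X$ accordingly, reading $10$ also as $\diamond$, and put
$$A=\{(m,y):(\rho(x_m),y)\in R\}.$$
This set is analytic.

For each $(u,v,g)\in W$ and each history $h$ with $\rho(h)=u$, define a continuous ω-translation by
$$\psi(m)=\begin{cases}v\,g_\omega(x')&\text{if }x_m=hx',\\ (g_0)_\omega(x_m)&\text{if $x_m$ does not extend $h$.}\end{cases}$$
These countably many translations are dense in $A$, because $W$ is a fallback system. The construction in the preceding proof gives a second network whose relation has live part $A$. The cascade then realizes $R$. All these steps are effective under the effective hypotheses. ∎

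## 8 Sharpness

This section proves theorem 7. Encode a finite or infinite sequence $\alpha$ of natural numbers by
$$c(\alpha)=0^{\alpha(0)}1\,0^{\alpha(1)}1\cdots.$$
On $\mathbb N^\omega$, the map $c$ is a homeomorphism onto the streams with infinitely many ones.

A set $P\subseteq\mathbb N^\omega$ is *bounded* by $\eta\in\mathbb N^\omega$ if every $\alpha\in P$ satisfies $\alpha(k)\le\eta(k)$ for all but finitely many $k$. It is *strongly dominating* if for every $H:\mathbb N^*\to\mathbb N$, some $\alpha\in P$ satisfies $\alpha(k)\ge H(\alpha{\restriction}k)$ for all $k$. This is a variant of a notion of Goldstern, Repický, Shelah, and Spinas (1995). A strongly dominating set is not bounded.

Let $P$ be coanalytic. The relation $B_P$ consists of

- the pair $(\lambda,\lambda)$;
- all $(s,0^j)$ with $j\in\mathbb N$, where $s$ is finite and nonempty or has infinitely many ones;
- all $(s,0^\omega)$, where $s$ is infinite and $s\notin c[P]$.

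**Proposition 4.** *The relation $B_P$ is rooted and dyadic. It is viable if and only if $P$ is bounded.*

**Proof.** The relation is rooted, analytic, and noncrossing. For each position $p\in B_P$, the set of points of $B_P$ above $p$ is compact, since it has a least element. Every relatively open subset of $B_P$ is a union of such sets, and $B_P$ is itself one of them. By proposition 3, $B_P$ is dyadic.

Suppose that $\eta$ bounds $P$. Emit a zero whenever a new bit gives the total input the form $c(\pi)0^j$ with $j>\eta(|\pi|)$. This rule emits finitely many zeros on finite inputs and on $c[P]$. It emits infinitely many on infinite inputs with finitely many ones. So it wins from $(\lambda,\lambda)$ and from every $(u,0^j)$ with $u\ne\lambda$, and $B_P$ is viable.

Conversely, if $B_P$ is viable, some $g$ wins from $(\lambda,\lambda)$. The compact sets
$$K_j=\{s\in\{0,1\}^\omega:|g_\omega(s)|\le j\}$$
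cover $c[P]$ and contain only streams with infinitely many ones. Each $c^{-1}[K_j]$ is thus compact, hence pointwise below some $\eta_j$. The function $\eta(k)=\max_{j\le k}\eta_j(k)$ bounds $P$. ∎

For the second relation, let
$$T=\{(s,y):y\text{ is infinite and has at most }|s|\text{ ones}\},$$
$$A_P=\{(s,y):s\text{ is infinite},\ y\in D\setminus c[P]\},$$
and let $C_P$ consist of $A_P$ together with the terminal pairs of $T$.

**Proposition 5.** *The relation $C_P$ is rooted and viable and has the three properties of theorem 4. It is dyadic if $P$ is bounded, and it is not dyadic if $P$ is strongly dominating.*

**Proof.** The relation is rooted and analytic. Emitting zeros forever wins from every $(u,v)$ in which $v$ has at most $|u|$ ones, so it is viable.

We next exhibit some dyadic sets. Each $A_P\cap[u,v]$ is compact, since it contains and lies above the compact set of pairs $(s,v)$ with $s\supseteq u$ infinite. These sets form a countable base of $A_P$, which is analytic and noncrossing. So $A_P$ is dyadic by proposition 3.

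To generate $T$, take streams over $\{0,1,\diamond\}$ in which any bit may be marked. The input is the sequence of bits, and the output has a one exactly at the marked steps. This map is onto $T$, and it is continuous as in proposition 1.

If $\theta:D\to D$ is the limit extension of a monotone function, then $(s,y)\mapsto(s,\theta(y))$ is continuous. Replacing every one after the first $n$ by a zero thus shows that the set $T_n$ of pairs of $T$ whose output has at most $n$ ones is dyadic.

Now $C_P=A_P\cup\bigcup_nT_n$ is a countable union of dyadic sets, so its relatively open subsets are σ-compact. In any open cover of $C_P$, finitely many sets cover $\{0,1\}^\omega\times\{\lambda\}$. For some $n$, they cover all pairs of $C_P$ whose input has length at least $n$. The remaining pairs lie in the compact set $T_n$. Hence $C_P$ is compact.

Suppose that $\eta$ bounds $P$. Let $\theta(y)$ be the union of the prefixes of $y$ of the form $c(\pi)0^j$ with $j>\eta(|\pi|)$, or $\lambda$ if there are none. This map fixes the infinite words with finitely many ones. It sends $c(\alpha)$ to a finite word, unless $\alpha(k)>\eta(k)$ infinitely often. In that case it fixes $c(\alpha)$, and $\alpha\notin P$. The image of $T$ under $(s,y)\mapsto(s,\theta(y))$ is therefore a dyadic subset of $C_P$ containing all its terminal pairs. So $C_P$ is the union of two dyadic sets, and is dyadic.

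Finally, let $P$ be strongly dominating, and suppose that $G$ generates $C_P$. For $\pi\in\mathbb N^*$, put
$$z_\pi=(0^{|\pi|},c(\pi)0^\omega),\qquad Z_\pi=G^{-1}(z_\pi).$$
The pair $z_\pi$ is minimal in $C_P$, hence a closed point of $C_P$. So $Z_\pi$ is compact and nonempty.

We claim that every open $Y\supseteq Z_\pi$ contains $Z_{\pi n}$ for all large $n$. Otherwise, there are $n_1<n_2<\cdots$ and points $p_i\in Z_{\pi n_i}\setminus Y$ converging to some $p\notin Y$. The distinct pairs $z_{\pi n_i}$ all have input $0^{|\pi|+1}$ and converge to $G(p)=(s,y)$. So $s$ is a strict prefix of $0^{|\pi|+1}$, and $y\subseteq c(\pi)0^\omega$. The only such pair in $C_P$ is $z_\pi$. Thus $p\in Z_\pi\subseteq Y$, a contradiction.

Starting from $Y_\lambda=\{0,1\}^\omega$, we define clopen sets $Y_\pi\supseteq Z_\pi$ by recursion. Given $Y_\pi$, choose $H(\pi)$ such that $Z_{\pi n}\subseteq Y_\pi$ for all $n\ge H(\pi)$. For these $n$, choose a clopen set $Y_{\pi n}$ with
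$$Z_{\pi n}\subseteq Y_{\pi n}\subseteq Y_\pi\cap G^{-1}[\lambda,c(\pi n)].$$
Set $H=0$ elsewhere. Some $\alpha\in P$ satisfies $\alpha(k)\ge H(\alpha{\restriction}k)$ for all $k$. The nonempty compact sets $Y_{\alpha\restriction k}$ decrease, so they have a common point. Its image has output $c(\alpha)$, which is the output of no pair in $C_P$. This contradiction completes the proof. ∎

**Proof of theorem 7.** For part 1, take $C_P$ with $P=\mathbb N^\omega$, and apply proposition 5 and theorem 2.

For part 2, we use a coanalytic set of constructible reals, in the manner of Kechris (1977). The set $L\cap\{0,1\}^\omega$ is $\Sigma^1_2$. By the Novikov–Kondô–Addison uniformization theorem, it is the domain of a partial function into $\{0,1\}^\omega$ whose graph is $\Pi^1_1$. By Shoenfield's theorem, the values of this function are constructible (for these facts, see Jech, 2003; Moschovakis, 2009). Interleaving arguments and values gives a $\Pi^1_1$ set $P_0\subseteq L\cap\{0,1\}^\omega$ such that every constructible real is recursive in some member of $P_0$.

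Let $P$ consist of those $\alpha\in\mathbb N^\omega$ whose sequence of parities belongs to $P_0$ and computes $\alpha$. Then $P$ is $\Pi^1_1$ and $P\subseteq L$. The relations $B=B_P$ and $C=C_P$ are rooted and effectively analytic. By propositions 4 and 5, $B$ is dyadic and $C$ is viable.

Assume $V=L$, and let $H:\mathbb N^*\to\mathbb N$. Choose $e\in P_0$ computing $H$, and define $\alpha(k)=2H(\alpha{\restriction}k)+e(k)$. Then $\alpha\in P$, so $P$ is strongly dominating. Hence $B$ is not viable and $C$ is not dyadic, and neither is realizable.

Under Martin's axiom and the failure of the continuum hypothesis, every subset of $\mathbb N^\omega$ of cardinality at most $\aleph_1$ is bounded (Jech, 2003). This applies to $P$, since $P\subseteq L$. By propositions 4 and 5 and theorem 2, both relations are realizable. ∎

## 9 Conclusion

At the level of realized relations, the equivalences between networks and multitape interactive machines survive when the environment may be silent, but the common power of these devices changes in kind. Pauses give a deterministic network enough choice to produce analytic sets of behaviors. The possibility of an endless pause restricts this choice, and for noncrossing relations the restriction is exactly compactness together with σ-compactness of open subsets. A second network in cascade removes the restriction, and further networks add nothing.

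Two questions remain. Theorem 4 concerns real weights, and we do not know a similarly intrinsic description of the recursively dyadic noncrossing relations. Also, our results concern which outputs can accompany which inputs. They do not characterize the finer function that records the exact time of every output bit.

## References

Abadi, M., Lamport, L., & Wolper, P. (1989). Realizable and unrealizable specifications of reactive systems. In *Proceedings of ICALP 1989* (pp. 1–17). Berlin: Springer.

Brattka, V., & Hertling, P. (1994). *Continuity and computability of relations* (Informatik Berichte 164). FernUniversität Hagen.

Broy, M. (1993). Functional specification of time-sensitive communicating systems. *ACM Trans. Softw. Eng. Methodol.*, *2*(1), 1–46.

Cabessa, J., & Duparc, J. (2016). Expressive power of nondeterministic recurrent neural networks in terms of their attractor dynamics. *Int. J. Unconv. Comput.*, *12*(1), 25–50.

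Cabessa, J., & Siegelmann, H. T. (2012). The computational power of interactive recurrent neural networks. *Neural Comput.*, *24*(4), 996–1019.

Chandra, A. K. (1978). Computable nondeterministic functions. In *Proceedings of FOCS 1978* (pp. 127–131). IEEE.

Dill, D. L. (1989). *Trace theory for automatic hierarchical verification of speed-independent circuits*. Cambridge, MA: MIT Press.

Finkel, O. (2013). The determinacy of context-free games. *J. Symb. Log.*, *78*(4), 1115–1134.

Goldstern, M., Repický, M., Shelah, S., & Spinas, O. (1995). On tree ideals. *Proc. Amer. Math. Soc.*, *123*(5), 1573–1581.

Jech, T. (2003). *Set theory* (3rd ed.). Berlin: Springer.

Kahn, G. (1974). The semantics of a simple language for parallel programming. In *Information Processing 74* (pp. 471–475). Amsterdam: North-Holland.

Kechris, A. S. (1977). On a notion of smallness for subsets of the Baire space. *Trans. Amer. Math. Soc.*, *229*, 191–207.

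Kechris, A. S. (1995). *Classical descriptive set theory*. New York: Springer.

Moschovakis, Y. N. (2009). *Descriptive set theory* (2nd ed.). Providence, RI: American Mathematical Society.

Plotkin, G. D. (1976). A powerdomain construction. *SIAM J. Comput.*, *5*(3), 452–487.

Siegelmann, H. T., & Sontag, E. D. (1994). Analog computation via neural networks. *Theor. Comput. Sci.*, *131*(2), 331–360.

Siegelmann, H. T., & Sontag, E. D. (1995). On the computational power of neural nets. *J. Comput. Syst. Sci.*, *50*(1), 132–150.

Smyth, M. B. (1978). Power domains. *J. Comput. Syst. Sci.*, *16*(1), 23–36.

Stark, E. W. (1990). On the relations computable by a class of concurrent automata. In *Proceedings of POPL 1990* (pp. 329–340). New York: ACM.

van Leeuwen, J., & Wiedermann, J. (2001). Beyond the Turing limit: Evolving interactive systems. In *Proceedings of SOFSEM 2001* (pp. 90–109). Berlin: Springer.

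van Leeuwen, J., & Wiedermann, J. (2006). A theory of interactive computation. In D. Goldin, S. A. Smolka, & P. Wegner (Eds.), *Interactive computation* (pp. 119–142). Berlin: Springer.

Wegner, P. (1997). Why interaction is more powerful than algorithms. *Commun. ACM*, *40*(5), 80–91.
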